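# Fastest-mixing ladders without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *ladder* is a fixed finite sequence of independent random adjacent transpositions of $n$ cards. A step that swaps with probability $\theta$ has *odds* $\theta/(1-\theta)$, and it is stochastically monotone only if its odds are at most $1$. We determine how much is gained by allowing odds up to $R$. For $1\le R\le n/(120\log n)$, the least number of steps that brings the deck within a fixed total variation distance $d\in(0,1)$ of uniform is
$$(1+o(1))\,\frac{n^3\log n}{24R}.$$
The constant $1/24$ was previously known for fair coins. The range of $R$ is optimal in order: if $R\log n/n\to\infty$ and $R/n\to0$, then asymptotically half as many steps suffice.

We also show, for large $n$, that:

(i) for $1\le R\le n/(120\log n)$, the best exponential rate of convergence for a single card is $(12+o(1))R/n^3$ per step, and

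(ii) the threshold value of $R$ above which some ladder, of whatever length, shuffles the deck exactly lies between $n/(120\log n)$ and $n/\log n$.

## 1. Introduction and summary

Fill and Kahn [3] compare Markov kernels by writing $K\preceq L$ when $\langle Kf,g\rangle\le\langle Lf,g\rangle$ for all nonincreasing $f$ and $g$. This relation passes to products of reversible, stochastically monotone kernels, and so it applies to time-inhomogeneous chains. For a time-homogeneous symmetric chain on a path started at an endpoint, they show that dropping monotonicity gains nothing. They also optimize the placement of rungs in the ladder game of Lange and Miller [5], and they compare schedules of monotone adjacent updates of a deck [3, Sections 7 and 8.3]. We ask how much faster such a schedule can be when it is neither homogeneous nor monotone.

A *rung* $(k,\theta)$, where $1\le k<n$ and $0\le\theta<1$, exchanges the cards in positions $k$ and $k+1$ with probability $\theta$. A *ladder* is a finite sequence of rungs using independent coins. It is an *$R$-ladder* if each rung has odds at most $R$. Its *weight* $W$ is the sum of the odds of its rungs.

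Under one rung, a single card moves by a symmetric birth-and-death kernel, which is monotone exactly when $\theta\le1/2$. The product $K$ of these kernels is the *kernel* of the ladder. We write $\Pi$ for the kernel with all entries $1/n$. Inner products and norms are Euclidean, and matrix norms are operator norms.

Fix $d\in(0,1)$. Let $N_n(R)$ be the least number of rungs in an $R$-ladder whose output is within total variation distance $d$ of the uniform law on permutations.

Two cases are understood. Building on Wilson [9] and Lacoin [4], Platnick and Anand [7] recently proved that $(1+o(1))n^3\log n/24$ fair rungs are necessary and sufficient. They also found the optimal trade-off with parallel depth. Their shortest ladders use the edges with the parabolic frequencies that minimize relaxation time [2, 8]. At the other extreme, Angel and Holroyd [1, Theorem 1] proved the following.

> **(AH)** There is a ladder with $\binom n2$ rungs, of which $n-j$ have odds $j$ for each $j=1,\dots,n-1$, whose output is exactly uniform.

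The lower bound of [7] represents mean heights by a random walk. That representation is lost when $\theta>1/2$, because a rung then gives the old height the negative coefficient $1-2\theta$. Such a rung is a step of successive over-relaxation [10]. As (AH) shows, suitable steps of this kind can cancel the slow modes altogether. Our main task is to rule out such cancellation, for ladders of arbitrary length, up to the odds
$$R_n:=\frac{n}{120\log n}.$$

In Section 2 we find a substitute for monotonicity that survives every $R_n$-ladder when $n$ is large. It gives the comparison inequality $\Pi\preceq K$, and it shows that the threshold for exact shuffling has order $n/\log n$ (Theorems 2.3 and 2.4).

In Section 3 we prove a lower bound, with sharp exponent, for $R_n$-ladders of given weight (Theorem 3.1). Both sections rest on counting the crossings of a graph by straight lines. The underlying idea, that diffusion does not create crossings, goes back to Sturm. It is false for our rungs, but suitable weighted averages of it remain true.

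In Section 4 we match the lower bound for one card (Theorem 4.2). In Section 5 we pass to the deck and prove (Theorem 5.1) that
$$N_n(R)=(1+o(1))\,\frac{n^3\log n}{24R}\qquad\text{uniformly for }1\le R\le R_n. \tag{1.1}$$
In Section 6 we show that (1.1) fails by a factor of at least $2-o(1)$ when $n/\log n\ll R\ll n$ (Theorem 6.1).

## 2. A substitute for monotonicity

### 2.1. Heights and their lines

Put $h=2/n$ and $x_k=-1+kh$. The *height function* of a row vector $f\in\mathbf R^n$ with sum zero is the piecewise linear function $u$ on $[-1,1]$ with
$$u(x_k)=h(f_1+\dots+f_k).$$
Thus $u(\pm1)=0$, and $u$ is concave exactly when $f$ is nonincreasing.

A ladder replaces $f$ by $fK$. The rung $(k,\theta)$ changes only the vertex $u(x_k)$. It multiplies the deviation of that vertex from the average of its two neighbors by $1-2\theta$.

Let $L_k$ be the affine function that agrees with $u$ on $[x_{k-1},x_k]$. Its slope is $f_k$.

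**Definition 2.1.** The height function $u$ is *tame* if every $L_k$ is nonnegative on $[-1/3,1/3]$.

Concave height functions are tame.

**Lemma 2.2.** *Let $u$ be tame.*

(a) *We have $0\le u\le4u(0)$.*

(b) *If $f_kf_{k+1}<0$, then $\min(|f_k|,|f_{k+1}|)\le3u(x_k)$.*

*Proof.* (a) On the part of the $k$th segment lying in $[0,1]$, the function $u(x)/(x+1/3)$ has derivative $-L_k(-1/3)/(x+1/3)^2\le0$. It therefore decreases from $3u(0)$ to $0$ on $[0,1]$. The interval $[-1,0]$ is symmetric.

(b) Choose $y\in\{-1/3,1/3\}$ with $|y-x_k|\ge1/3$. One of $L_k,L_{k+1}$ decreases on the way from $x_k$ to $y$, and it is still nonnegative at $y$. ∎

### 2.2. Ladders preserve tameness

The main result of this section places no restriction on the length of the ladder.

**Theorem 2.3.** *Let $n$ be sufficiently large, and let $K$ be the kernel of an $R_n$-ladder. If $f\ne0$ is nonincreasing with sum zero, then the height function $u$ of $fK$ is tame and $u(0)>0$. In particular, $\Pi\preceq K$.*

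*Proof.* Write $R=R_n$ and $p=\lceil9\log n\rceil$. For large $n$,
$$6h(R+1)(p+1)\le1\qquad\text{and}\qquad \frac{3p}{32n}\Big(\frac98\Big)^p>1. \tag{2.1}$$
Let $G(z)=(3-z)^{-p}$ for $z<3$. Given a height function $u$ and a slope $s>0$, define
$$z_j=x_j-\frac{u(x_j)}s,\qquad E_s(u)=\sum_{j=1}^n\big(G(z_{j-1})-G(z_j)\big)_+ .$$
Here $z_j$ is the zero of the line of slope $s$ through the $j$th vertex. Writing $f_j$ for the current slopes of $u$, we have $z_j-z_{j-1}=h(1-f_j/s)$.

We prove by induction along the ladder that $u$ is tame, that $E_s(u)\le4^{-p}$ for all $s>0$, and that the same bound holds for the reflection $x\mapsto u(-x)$. Initially $u$ is concave, so the sequence $(z_j)$ first decreases and then increases. Hence $E_s(u)\le G(z_0)=4^{-p}$.

*Step 1: a rung applied to a tame $u$ does not increase $E_s$.* Before the rung, $u\ge0$, so all $z_j\le1$. The rung $(k,\theta)$ moves only $z:=z_k$, say to $z'$. Let $I$ be the interval with endpoints $z_{k-1}$ and $z_{k+1}$. Up to terms that do not involve $z$, the quantity $E_s$ equals $\operatorname{dist}(G(z),G(I))$.

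The deviation of $z$ from the midpoint of $I$ is multiplied by $1-2\theta$. So there is nothing to prove unless $z$ and $z'$ lie outside $I$ on opposite sides. In that case let $\ell$ be the distance from $z$ to the midpoint of $I$, and let $q$ and $q'$ be the distances from $z$ and $z'$ to $I$. Then
$$0<q'=q-2(1-\theta)\ell\le q\,e^{-2(1-\theta)\ell/q}. \tag{2.2}$$

Since $z\notin I$, the number $s$ lies between $f_k$ and $f_{k+1}$, and
$$q=\frac hs\min(|s-f_k|,|s-f_{k+1}|).$$
If both slopes are nonnegative, then $q\le h$. Otherwise Lemma 2.2(b) applies. In either case
$$q\le h\big(1+3u(x_k)/s\big)\le3h(3-z).$$
By (2.2) and (2.1),
$$|z-z'|\le2\ell\le(R+1)q\le(3-z)/2.$$
In particular $z'<3$. On the interval between $z$ and $z'$ we therefore have
$$0\le(\log G')'\le\frac{2(p+1)}{3-z}\le\frac{6h(p+1)}q\le\frac{1-\theta}q .$$
So $\max G'\le e^{2(1-\theta)\ell/q}\min G'$ on that interval. Now (2.2) gives
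$$\operatorname{dist}(G(z'),G(I))\le q'\max G'\le q\min G'\le\operatorname{dist}(G(z),G(I)).$$
The same argument applies to the reflection.

*Step 2: the new height function is tame.* Suppose that one of its lines $L_j$ has slope $f_j>0$ and vanishes at some $\zeta>-1/3$. Take $s=6f_j/7$. Then
$$z_j=\frac{7\zeta-x_j}6>-\frac59,\qquad z_{j-1}=z_j+\frac h6 .$$
By (2.1),
$$E_s\ge\frac h6\,p\Big(\frac{32}9\Big)^{-p-1}>4^{-p},$$
contradicting Step 1. Thus every $L_j$ of positive slope is nonnegative on $[-1/3,1/3]$. By reflection, so is every $L_j$ of negative slope.

If $u(x)<0$ for some $x\ge0$, then, because $u(1)=0$, some $L_j$ of positive slope vanishes to the right of $0$. We have just excluded this, and the case $x\le0$ is symmetric. Hence the horizontal lines $L_j$ are nonnegative too, and the induction is complete.

*Step 3: positivity.* If a rung at $k$ takes a nonzero tame $u$ to $0$, then $x_k$ is the only vertex at which $u\neq0$. Tameness then forces $x_{k-1}\le-1/3$ and $x_{k+1}\ge1/3$, which is impossible for $n>6$. So $u$ never vanishes identically, and $u(0)>0$ by Lemma 2.2(a).

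Finally, $u\ge0$ and summation by parts give $\langle fK,g\rangle\ge0$ for every nonincreasing $g$. Since this holds for every nonincreasing $f$ with sum zero, $\Pi\preceq K$. ∎

### 2.3. Exact shuffling

**Theorem 2.4.** *Let $R^*(n)$ be the infimum of those $R$ for which some $R$-ladder has exactly uniform output. For all sufficiently large $n$,*
$$\frac n{120\log n}\le R^*(n)\le\frac n{\log n}.$$
*Indeed, no $R_n$-ladder makes even the position of the first card uniform.*

*Proof.* For the lower bound, apply Theorem 2.3 to $f=\mathbf 1_{\{1\}}-1/n$.

For the upper bound, put $\theta_n=n^{-1/(n-1)}$. This sequence increases, and its odds satisfy
$$\frac1{n^{1/(n-1)}-1}\le\frac{n-1}{\log n}.$$
We construct by induction an exact shuffle with all probabilities at most $\theta_n$. One card needs no rungs.

For $n\ge2$, shuffle positions $2,\dots,n$ exactly, and then apply $(1,\theta_n),\dots,(n-1,\theta_n)$ in order. The first card ends in position $n$ with probability $\theta_n^{n-1}=1/n$. The other cards are exchangeable, so the card in position $n$ is uniform. Finish by shuffling positions $1,\dots,n-1$ exactly. ∎

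**Remark 2.5.** For $\theta>\theta_n$, the ladder $(1,\theta),\dots,(n-1,\theta)$ has $K(1,n)>1/n$, so that $\Pi\not\preceq K$. The range of the comparison inequality in Theorem 2.3 is therefore also optimal up to a constant factor.

## 3. A lower bound in terms of weight

In this section the initial vector is $f_k=(n+1-2k)/n$. Its height function $u_0$ interpolates the parabola $(1-x^2)/2$.

**Theorem 3.1.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. If an $R_n$-ladder has weight $W$ and kernel $K$, then the height function $u$ of $fK$ satisfies*
$$2\|K-\Pi\|\ge u(0)\ge c\,\exp\{-(1+\varepsilon)12W/n^3\}.$$

We construct a functional $\Phi$ that is at most about $\frac23\log u(0)$, and that a rung of odds $r$ lowers by at most about $h^3r$. Constants in this section, including those in $O(\cdot)$, may depend on $\varepsilon$.

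### 3.1. A functional built from lines

Identify the line $x\mapsto v+sx$ with the point $(s,v)$. Tameness says that each $L_k$ satisfies $|s|\le3v$. We work in the slightly larger cone
$$\mathcal C=\{(s,v):v>0,\ |s|\le4v\}.$$
The derivative $D_x=\partial_s-x\,\partial_v$ corresponds to turning a line about its point with abscissa $x$.

**Lemma 3.2.** *For every $\varepsilon>0$ there are smooth functions $P$ and $\rho>0$ on $\mathcal C$ such that $P-\frac12\log v$ and $v^2\rho$ depend only on $s/v$, and*
$$\beta_x:=\rho-D_x^2P>(\partial_vP)^2\quad\text{for }|x|\le1,\qquad\quad\int_{-1}^1\rho(s,1)\,ds\le\frac13+\varepsilon .$$

*Proof.* On $|s|<v$ define
$$\varphi=\frac1{v+\sqrt{v^2-s^2}},\qquad P_0=v\varphi-\frac{s^2\varphi^2}4-\frac12\log\varphi .$$
(The line $(s,v)$ is tangent to the parabola $(1-x^2)/(2\varphi)$.) The expression defining $P_0$ is stationary in $\varphi$, so
$$\partial_vP_0=\varphi,\qquad\partial_sP_0=-s\varphi^2/2.$$
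Equality of mixed partials gives $\partial_s\varphi=-s\varphi\,\partial_v\varphi$. Hence, for every real $x$,
$$D_x^2P_0=-\tfrac12\varphi^2+(x+s\varphi)^2\,\partial_v\varphi\le-\tfrac12\varphi^2 .$$
The substitution $s=2\xi/(1+\xi^2)$ gives
$$\int_{-1}^1\varphi(s,1)^2\,ds=\frac12\int_{-1}^1(1-\xi^2)\,d\xi=\frac23.$$

Take $\kappa<1$ close to $1$, and put $P(s,1)=P_0(\kappa s,1)$ for $|s|\le1$. Extend this function smoothly to $|s|\le4$, and set $P(s,v)=\frac12\log v+P(s/v,1)$. The function
$$\psi=(\partial_vP)^2+\max_{|x|\le1}D_x^2P$$
is continuous and homogeneous of degree $-2$. On $|s|\le v$ we have $P(s,v)=P_0(\kappa s,v)$, and so $\psi\le(1-\kappa^2/2)\varphi(\kappa s,v)^2$ there. Consequently
$$\int_{-1}^1\psi_+(s,1)\,ds\le\Big(1-\frac{\kappa^2}2\Big)\frac2{3\kappa},$$
and the right side tends to $1/3$ as $\kappa\to1$. Choose a smooth $\rho(\cdot,1)$ slightly larger than $\psi_+(\cdot,1)$ on $[-4,4]$, and extend it homogeneously. ∎

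By compactness and homogeneity, uniformly on $\mathcal C$ and for $|x|\le1$,
$$\beta_x\asymp v^{-2},\qquad|\nabla\beta_x|=O(v^{-3}). \tag{3.1}$$

Let $\nu_u(L)$ be the number of points of $[-1,1]$ at which $u$ meets the line $L$. This is finite for almost every $L$. Define
$$\Phi(u)=h\sum_{k=1}^nP(L_k)-\frac12\iint_{\mathcal C}\rho\,(\nu_u-\nu_{u_0})\,ds\,dv .$$
The lines $L_k$ of $u_0$ have $1/4\le v\le1$. The next lemma shows, in particular, that $\Phi$ stays well defined along every $R_n$-ladder.

### 3.2. The effect of one rung

**Lemma 3.3.** *Let $n$ be sufficiently large. Suppose that $u$ is tame and that all its lines $L_j$ have $v>0$. Apply a rung of odds $r\le R_n$. Then the new lines lie in $\mathcal C$, the function $\nu_u$ changes only on a compact subset of $\mathcal C$ (up to a null set), and $\Phi$ decreases by at most $(1+\varepsilon)h^3r$.*

*Proof.* Write $R=R_n$, so that $hR\to0$. Let the rung be $(k,\theta)$, and put
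$$x=x_k,\qquad \beta=\beta_x,\qquad a=\frac{f_k-f_{k+1}}2,\qquad b=(1-2\theta)a,$$
where the $f_j$ now denote the slopes of $u$. We may assume $a\ne0$.

Let $\Lambda(y,\sigma)$ be the line of slope $\frac12(f_k+f_{k+1})+\sigma$ whose value at $x$ is $\frac12(u(x_{k-1})+u(x_{k+1}))+hy$. The two segments at the $k$th vertex lie on $\Lambda(y,\pm y)$, where $y=a$ before the rung and $y=b$ after it. In these coordinates
$$\partial_y=h\partial_v,\qquad\partial_\sigma=D_x,\qquad ds\,dv=h\,d\sigma\,dy.$$

*Step 1: the lines involved.* For $|\sigma|\le|a|$, the line $\Lambda(a,\sigma)$ is a convex combination of $L_k$ and $L_{k+1}$, so it satisfies $|s|\le3v$. Its intercept $w(\sigma)$ is a positive affine function of $\sigma$. Let $V=\max(w(a),w(-a))$. Tameness gives $|a|\le3V$, and hence
$$w(\sigma)\ge V\,\frac{|a|-|\sigma|}{2|a|}\ge\frac{|a|-|\sigma|}6 . \tag{3.2}$$

Suppose that $y$ lies between $0$ and $a$ or between $0$ and $b$, and that $|\sigma|\le|y|$. If $ya\ge0$, then $|y-a|\le|a|-|\sigma|$. Otherwise $\theta>1/2$ and $|\sigma|\le|b|$, so
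$$|y-a|\le2|a|=\frac{|a|-|b|}{1-\theta}\le(R+1)(|a|-|\sigma|).$$
In both cases $|y-a|\le6(R+1)w(\sigma)$.

The line $\Lambda(y,\sigma)$ has the same slope as $\Lambda(a,\sigma)$, and its intercept is $w(\sigma)+h(y-a)$. These lines therefore form a compact subset of $\mathcal C$. Writing $\bar\beta(\sigma)=\beta(\Lambda(a,\sigma))$, we get from (3.1)
$$\beta(\Lambda(y,\sigma))=\Big(1+O\Big(\frac{h|y-a|}{w(\sigma)}\Big)\Big)\bar\beta(\sigma)=(1+O(hR))\,\bar\beta(\sigma). \tag{3.3}$$

*Step 2: a formula for the decrease.* Place the vertex at parameter $z$, and compare the graph with the one for $z=0$. A generic line gains two crossings if it separates the vertex from both its neighbors, and otherwise its number of crossings is unchanged. The separating lines are the $\Lambda(y,\sigma)$ with $y$ between $0$ and $z$ and $|\sigma|<|y|$. So, up to a term independent of $z$, the functional $\Phi$ equals
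$$hP(\Lambda(z,z))+hP(\Lambda(z,-z))-h\int_0^z\!\int_{-y}^y\rho(\Lambda(y,\sigma))\,d\sigma\,dy ,$$
with oriented integrals. Differentiate in $z$ and integrate from $b$ to $a$. The decrease of $\Phi$ is then $h^2A-hB$, where
$$A=\int_b^a\big[\partial_vP(\Lambda(y,y))+\partial_vP(\Lambda(y,-y))\big]dy,\qquad B=\int_b^a\!\int_{-y}^y\beta(\Lambda(y,\sigma))\,d\sigma\,dy .$$
By Lemma 3.2 and (3.3),
$$|A|\le(1+O(hR))\,\Big|\int_b^a\big[\bar\beta(y)^{1/2}+\bar\beta(-y)^{1/2}\big]dy\Big| . \tag{3.4}$$

When $\theta>1/2$ there is cancellation in $B$. We claim that nevertheless
$$B=(1+O(hR))\int_{|b|}^{|a|}\!\int_{-y}^y\bar\beta(\sigma)\,d\sigma\,dy . \tag{3.5}$$
Fix $\sigma$ and integrate over $y$ first. If $\theta\le1/2$ or $|\sigma|\ge|b|$, then $y$ ranges over one interval, of length $|a|-\max(|\sigma|,|b|)$, which is counted positively. Here (3.3) suffices.

Otherwise an interval of length $|a|-|\sigma|$ is counted positively, and one of length $|b|-|\sigma|$ negatively. The main term is
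$$(|a|-|b|)\bar\beta(\sigma)=2(1-\theta)|a|\bar\beta(\sigma).$$
By the first estimate in (3.3), followed by (3.2), the error is
$$O\Big((|a|-|\sigma|)\frac{h|a|}{w(\sigma)}\Big)\bar\beta(\sigma)=O(h|a|)\,\bar\beta(\sigma).$$
This is $O(hR)$ times the main term, which proves (3.5).

*Step 3: estimating the decrease.* Let $\eta>0$ be a small constant.

CASE 1: $|a|\le\eta V$. By (3.1), $\bar\beta(\sigma)=(1+O(\eta))\bar\beta(0)$ for $|\sigma|\le|a|$. Put $X=|a|\bar\beta(0)^{1/2}$. We have $|a-b|=2\theta|a|$ and $a^2-b^2=4\theta(1-\theta)a^2$. So (3.4) and (3.5) give, with $\tau=O(\eta+hR)$,
$$h^2A-hB\le4\theta h\big[(1+\tau)hX-(1-\tau)(1-\theta)X^2\big]\le\frac{(1+\tau)^2}{1-\tau}\,h^3r .$$
Fix $\eta$ so small that the right side is at most $(1+\varepsilon)h^3r$ for large $n$.

CASE 2: $|a|>\eta V$. Since $w$ is positive and affine, the function
$$g(y)=\frac1{w(y)}+\frac1{w(-y)}$$
is nondecreasing on $[0,|a|]$, and
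$$\int_{-y}^y\frac{d\sigma}{w(\sigma)^2}=\frac{2y}{w(y)w(-y)}\ge\frac{y\,g(y)}V .$$
Put $S=\int_{|b|}^{|a|}g(y)\,dy$. The upper half of this range of integration contributes at least $S/2$, and $y\ge|a|/2$ there. So (3.1) and (3.5) give $B\ge c\eta S$ for a constant $c>0$.

If $\theta\le1/2$, then (3.4) gives $|A|=O(S)$. If $\theta>1/2$, then it gives
$$|A|=O\Big(\int_0^{|a|}g(y)\,dy\Big)=O(RS),$$
because $g$ is nondecreasing and $|a|-|b|\ge2|a|/(R+1)$. Since $hR\to0$, in both cases $h^2A-hB\le0$ for large $n$. ∎

### 3.3. Summing over the rungs

*Proof of Theorem 3.1.* By Theorem 2.3, all the height functions along the ladder are tame. Hence Lemma 3.3 gives
$$\Phi(u)\ge\Phi(u_0)-(1+\varepsilon)h^3W\ge-O(1)-(1+\varepsilon)h^3W. \tag{3.6}$$

Put $\delta=u(0)$. Then $\delta>0$ by Theorem 2.3, and $\delta\le1$ because all slopes stay in $[-1,1]$. By Lemma 2.2(a), the intercepts $v_k$ of the final lines $L_k$ satisfy
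$$h\sum_kv_k=\int_{-1}^1(u-xu')\,dx=2\int_{-1}^1u\,dx\le16\delta .$$
Jensen's inequality therefore gives $h\sum_kP(L_k)\le\log\delta+O(1)$.

Next consider a generic line in $\mathcal C$. If $|s|>v$, the line has opposite signs at $\pm1$. It then crosses the concave function $u_0$ exactly once and crosses $u$ at least once. If $|s|<v$, it crosses $u_0$ at most twice, and not at all when $v>1$. It also crosses $u$ at least twice when $v<\delta$. Thus
$$\nu_{u_0}-\nu_u\le2\cdot\mathbf 1\{|s|<v,\ \delta\le v\le1\}$$
almost everywhere. By Lemma 3.2,
$$\Phi(u)\le\log\delta+\Big(\frac13+\varepsilon\Big)\log\frac1\delta+O(1).$$
Together with (3.6), this yields
$$\Big(\frac23-\varepsilon\Big)\log\frac1\delta\le(1+\varepsilon)\frac{8W}{n^3}+O(1).$$
After renaming $\varepsilon$, this is the asserted lower bound on $u(0)$. Finally,
$$u(0)\le h\sqrt n\,\|fK\|\le2\|K-\Pi\|,$$
since $\|f\|\le\sqrt n$. ∎

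## 4. Fastest mixing for one card

We now construct ladders that attain the exponent in Theorem 3.1. Like the fair ladders of [7, Section 4.1], they consist of sweeps over nested intervals. Since positivity is unavailable, our analysis is by energy.

Fix an integer $M\ge1$. For $1\le k<n$ let
$$m_k=\lceil4Mk(n-k)/n^2\rceil,$$
and let $I_j$ be the interval $\{k:m_k\ge j\}$. Put $\theta=R/(R+1)$. The $j$th *sweep* applies the rungs $(k,\theta)$, $k\in I_j$, from left to right. A *period* consists of sweeps $1,\dots,M$, and it has at most $(2M/3+1)n$ rungs. Let $T$ be its kernel.

We write $s_1\ge s_2\ge\cdots$ for the singular values of a kernel on the vectors with sum zero.

**Proposition 4.1.** *Let $n\ge3$ and $1\le R\le n$. With $\lambda_1=1$ and $\lambda_2=3$,*
$$s_i(T)\le\exp\Big\{-\frac{8\lambda_iMR}{n^2\,(1+C_M\sqrt{R/n})^2}\Big\},\qquad i=1,2,$$
*where $C_M$ depends only on $M$.*

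*Proof.* Constants in this proof depend only on $M$. Write $\nabla F(k)=F(k+1)-F(k)$.

Apply one period to a vector $f$. For each rung, let $\gamma$ be the right entry minus the left entry just before the rung acts. Then
$$D:=\|f\|^2-\|fT\|^2=2\theta(1-\theta)\sum\gamma^2,$$
and so $\sum\gamma^2\le2RD$.

For $k\in I_j$, let $c_j(k)$ be the entry in position $k$ just before rung $k$ of sweep $j$. For $k=\max I_j+1$, let it be the entry in position $k$ at the end of that sweep. Rung $k$ of sweep $j$ then satisfies $\nabla c_j(k)=(1-\theta)\gamma$. Therefore
$$\sum_j\sum_{k\in I_j}(\nabla c_j(k))^2=\frac D{2R}. \tag{4.1}$$

Each position is involved in at most $2M$ rungs, so $\|c_j-f\|^2=O(RD)$ on the domain of $c_j$. When that domain is nonempty, its size $n_j$ has order $n$. On it, the difference $e=c_j-c_1$ satisfies
$$\max e^2\le\frac{\|e\|^2}{n_j}+2\|e\|\,\|\nabla e\|=O(D). \tag{4.2}$$

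Define $F$ by
$$F(1)=c_1(1),\qquad\nabla F(k)=\frac1{m_k}\sum_{j\le m_k}\nabla c_j(k).$$
The edges split into at most $2M$ intervals on which $m_k$ is constant. Telescoping on each of them and using (4.2), we get $\max|F-c_1|=O(\sqrt D)$. Hence $\|F-f\|=O(\sqrt{nD})$. By Cauchy–Schwarz and (4.1),
$$\mathcal E(F):=\frac12\sum_kk(n-k)(\nabla F(k))^2\le\frac{n^2}{8M}\sum_km_k(\nabla F(k))^2\le\frac{n^2D}{16MR}.$$

The symmetric operator of the form $\mathcal E$ maps $k^i$ to $\frac12i(i+1)k^i$ plus a polynomial of lower degree. Its eigenvalues are therefore $0,1,3,6,\dots$, with polynomial eigenvectors of degrees $0,1,2,3,\dots$. If $f$ is orthogonal to the polynomials of degree less than $i$, it follows that
$$\|f\|\le\sqrt{\mathcal E(F)/\lambda_i}+\|F-f\|\le\Big(\frac n{\sqrt{16\lambda_iMR}}+O(\sqrt n)\Big)\sqrt D .$$
The minimax characterization of singular values now gives the result. ∎

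**Theorem 4.2.** *For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$, all $1\le R\le R_n$ and all $t\ge0$,*
$$c\,e^{-(1+\varepsilon)12Rt/n^3}\le\min\|K-\Pi\|\le2\,e^{-(1-\varepsilon)12Rt/n^3},$$
*where the minimum is over $R$-ladders with $t$ rungs.*

*Proof.* The lower bound follows from Theorem 3.1, since $W\le Rt$. For the upper bound, repeat the period and stop after $t$ rungs. Then apply Proposition 4.1 with $M$ large, noting that $8M/(2M/3+1)\to12$. An incomplete last period costs a factor of at most $e^{8MR/n^2}\le2$. ∎

## 5. Fastest mixing for the deck

The main result of this section is the following.

**Theorem 5.1.** *Fix $d\in(0,1)$. Uniformly for $1\le R\le R_n$,*
$$N_n(R)=(1+o(1))\,\frac{n^3\log n}{24R}.$$

Write $\sigma(i)$ for the label of the card in position $i$. The distance of a ladder's output from uniform does not depend on the initial order, which we take to be the identity.

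### 5.1. Linear statistics

**Lemma 5.2.** *Let $\sigma$ be the output of any ladder from any fixed initial deck, and let $f,g\in[-1,1]^n$. Then $Y=\sum_ig_if_{\sigma(i)}$ has variance at most $2n$. The same holds when $\sigma$ is uniform.*

*Proof.* Let $K_1,\dots,K_t$ be the kernels of the rungs, and let $\sigma_j$ be the deck after $j$ rungs. Regard $g$ as a column vector and put $g^{(j)}=K_{j+1}\cdots K_tg$. The conditional mean of $Y$ given the first $j$ coins is $\sum_ig_i^{(j)}f_{\sigma_j(i)}$.

If the $j$th rung is $(k,\theta)$, then the $j$th increment of this martingale has variance at most
$$4\theta(1-\theta)\big(g_k^{(j)}-g_{k+1}^{(j)}\big)^2=2\big(\|g^{(j)}\|^2-\|g^{(j-1)}\|^2\big).$$
Summing over $j$ gives the bound. The uniform case follows from (AH). ∎

### 5.2. From one card to the deck

**Proposition 5.3.** *Let $1\le R=o(n)$. If some $R$-ladder with $t$ rungs has $\|K-\Pi\|\le n^{-1/2}$, then*
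$$N_n(R)\le t+o(n^3\log n/R).$$

We use Wilson's sorting coupling [9] and Lacoin's idea of shuffling blocks before and after the main stage [4], which is also used in [7]. The arguments in [4, 7] need the law of the deck to have a monotone density. We replace that requirement by a direct coupling.

Let $H_\sigma(k,y)=\#\{i\le k:\sigma(i)\le y\}$. For two coupled decks, put
$$\Delta(k)=\max_y\mathbf E\,|H_\sigma(k,y)-H_{\sigma'}(k,y)| .$$

**Lemma 5.4.** *Uniform shuffles of the positions $(a,b]$ in the two decks can be coupled so that afterwards $\Delta$ is bounded on $[a,b]$ by the linear interpolation of $\Delta(a)$ and $\Delta(b)$. Outside $(a,b)$ it is unchanged.*

*Proof.* Carry out a fair rung at $k$ by sorting or antisorting the two cards, using the same coin in both decks. Put $p=H(k-1,y)$ and $q=H(k+1,y)-1$. The new value of $H(k,y)$ is $\min(p,q)+1$ or $\max(p,q)$, respectively. Since
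$$|\min(p,q)-\min(p',q')|+|\max(p,q)-\max(p',q')|\le|p-p'|+|q-q'|,$$
the new $\Delta(k)$ is at most $\frac12(\Delta(k-1)+\Delta(k+1))$.

Repeat this cyclically over $a<k<b$. Each marginal converges to a uniform shuffle of the interval, and the resulting bound converges to the linear interpolation. Take a subsequential limit of the couplings. ∎

**Lemma 5.5.** *Let $R\ge1$, $b\ge R+1$ and $q\ge1$. On $b$ cards there is an $R$-ladder with $O(qb^3/R)$ rungs, together with a coupling under which $\max_k\Delta(k)$ is multiplied by at most $e^{-q}$. The implied constant is absolute.*

*Proof.* Put $\ell=\lfloor(R+1)/2\rfloor\ge R/3$ and $J=\lceil b/\ell\rceil$. A *pass* shuffles the intervals
$$\big((j-1)\ell,\ \min((j+1)\ell,b)\big],\qquad j=1,\dots,J-1,$$
uniformly and in order. By (AH), a pass is an $R$-ladder with at most $2J\ell^2$ rungs.

Let $\Delta_j=\Delta(\min(j\ell,b))$, so that $\Delta_0=\Delta_J=0$. By Lemma 5.4, the $j$th shuffle makes $\Delta_j\le\frac12(\Delta_{j-1}+\Delta_{j+1})$ and leaves the other $\Delta_i$ unchanged.

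The numbers $w_j=J^2+j(J-j)$ lie in $[J^2,2J^2]$ and satisfy $\frac12(w_{j-1}+w_{j+1})=w_j-1$. Suppose that $\Delta_j\le\kappa w_j$ for all $j$ before a pass. This bound then holds throughout the pass. After the pass,
$$\Delta_j\le\Big(1-\frac1{2J^2}\Big)\kappa w_j\ \text{ for all }j,\qquad\max_k\Delta(k)\le2\kappa J^2.$$
So $O(qJ^2)$ passes suffice. ∎

Start Lemma 5.5 from a fixed deck and a uniform one. The two outputs then differ with probability at most $b^3e^{-q}$. Taking $q=4\log n$, we obtain the following.

> **(5.1)** For $R+1\le b\le n$, a uniform shuffle of $b$ consecutive positions can be simulated, within total variation distance $1/n$, by an $R$-ladder with $O(b^3\log n/R)$ rungs.

Now fix an even integer $m$ and put $k_j=\lfloor jn/m\rfloor$. Give *color* $c$ to the labels in $(k_{c-1},k_c]$.

**Lemma 5.6.** *Suppose that $\sigma'$ is uniform and $\max_k\Delta(k)=o(\sqrt n)$. In both decks, first shuffle $(k_{j-1},k_{j+1}]$ uniformly for each odd $j$. Then shuffle uniformly each of the intervals cut out by $k_1,k_3,\dots,k_{m-1}$. These shuffles can be coupled so that the two color patterns agree with probability $1-o(1)$.*

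*Proof.* Let $U_j$ and $U_j'$ be the vectors of color counts in the first $k_j$ positions. With probability $1-o(1)$, all the differences $U_j-U_j'$ are $o(\sqrt n)$, and every color occurs order $n$ times in each interval $(k_{j-1},k_{j+1}]$ of each deck. Condition on two such decks.

Fix an odd $j$. Let the interval $(k_{j-1},k_{j+1}]$ have length $b$ and contain $b_c$ cards of color $c$ in the first deck. Put $a=k_j-k_{j-1}=b/2+O(1)$. After the first round,
$$\mathbf P(U_j=U_{j-1}+z)=\binom ba^{-1}\prod_c\binom{b_c}{z_c}\qquad\text{when }\sum_cz_c=a.$$
The probability that $U_j'$ takes this same value is given by the same formula, with $b_c'=b_c+o(\sqrt n)$ and $z_c'=z_c+o(\sqrt n)$ in place of $b_c$ and $z_c$. The totals $a$ and $b$ are unchanged.

By Chebyshev's inequality, the variables $(z_c-b_c/2)/\sqrt n$ are tight. Uniformly on bounded ranges of these variables, the de Moivre–Laplace local limit theorem gives
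$$2^{-b_c}\binom{b_c}{z_c}\sim2^{-b_c'}\binom{b_c'}{z_c'}.$$
Since $\sum b_c=\sum b'_c$, the laws of $U_j$ and $U_j'$ are at total variation distance $o(1)$.

The first-round shuffles act on disjoint intervals. So we can arrange that $U_j=U_j'$ for every odd $j$ with probability $1-o(1)$. On that event, each interval of the second round has the same color content in both decks, and the patterns can be matched. ∎

*Proof of Proposition 5.3.* Perform four stages.

1. Shuffle each block $(k_{c-1},k_c]$ uniformly.
2. Apply the given ladder.
3. Apply Lemma 5.5 with $b=n$ and $q=\sqrt{\log n}$.
4. Apply the two rounds of Lemma 5.6.

Condition on the deck after stage 1. After stage 2, $H_\sigma(k,y)$ has mean within $n\|K-\Pi\|\le\sqrt n$ of $ky/n$, and its variance is at most $2n$ by Lemma 5.2. Introduce an independent uniform deck $\sigma'$ at this point, so that $\max\Delta=O(\sqrt n)$. Stage 3 reduces this to $o(\sqrt n)$. After stage 4, the law of the color pattern of $\sigma$ is therefore within $o(1)$ of the law for a uniform deck.

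Because of stage 1, the law of $\sigma$ is invariant under relabelings that preserve colors. So $\sigma$ is conditionally uniform given its color pattern, and its law is within $o(1)$ of uniform.

Stages 1 and 4 consist of $O(m)$ shuffles of intervals whose lengths have order $n/m$. Replace them using (5.1). This adds $O(m/n)$ to the distance and gives
$$N_n(R)\le t+O\big(n^3\sqrt{\log n}/R\big)+O\big(m^{-2}n^3\log n/R\big)$$
for large $n$, with absolute implied constants. Since $m$ can be arbitrarily large, the result follows. ∎

### 5.3. Matching bounds

*Proof of Theorem 5.1.* It suffices to treat an arbitrary sequence $R=R(n)\in[1,R_n]$. The upper bound follows from Theorem 4.2 and Proposition 5.3.

For the lower bound, consider an $R_n$-ladder of weight $W$ whose output is within distance $d$ of uniform. Let $f$ be as in Section 3, and let $g_i$ be the fraction of $[x_{i-1},x_i]$ that lies to the left of $0$. By Theorem 3.1, the statistic of Lemma 5.2 has mean
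$$\mathbf EY=\frac{u(0)}h\ge\frac{n\delta}2,\qquad\text{where }\delta:=c\,e^{-(1+\varepsilon)12W/n^3}.$$
Under the uniform law its mean is $0$.

Apply Chebyshev's inequality to the event $\{Y\ge n\delta/4\}$ under both laws. This gives $d\ge1-64/(n\delta^2)$. Since $\varepsilon$ is arbitrary,
$$W\ge(1-o(1))\,\frac{n^3\log n}{24}. \tag{5.2}$$
An $R$-ladder has at least $W/R$ rungs, which completes the proof. ∎

**Remark 5.7.** The statistic $Y$ does not depend on the ladder. So the lower bound on the number of rungs also holds when an $R$-ladder of given length is drawn at random, independently of its coins.

## 6. Can larger odds beat the bound? (Yes, beyond order $n/\log n$.)

Theorem 2.4 already shows that the lower bound in Theorem 4.2 fails for long ladders when $R=n/\log n$. We now show that the range of Theorem 5.1 cannot be enlarged by an unbounded factor either.

**Theorem 6.1.** *Fix $d\in(0,1)$. If $R\log n/n\to\infty$ and $R/n\to0$, then*
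$$N_n(R)\le(1+o(1))\,\frac{n^3\log n}{48R}.$$

The idea is to cancel the slowest mode by a short detour in the middle of the ladder. Put $Q=n/R$, so that $Q\to\infty$ and $Q=o(\log n)$. Divide the positions into consecutive *cells* whose sizes lie between $R/2$ and $R$.

**Lemma 6.2.** *Let $n$ be large, and let $a$ be a unit row vector that has sum zero and is constant on cells. There is an $R$-ladder with $O(Qn^3/R)$ rungs whose kernel $X$ satisfies $\langle aX,a\rangle=0$.*

*Proof.* On some cell the entries of $a$ have absolute value at least $n^{-1/2}$. Hence some boundary $k_0$ between two cells satisfies
$$|a_1+\dots+a_{k_0}|\ge\frac R{4\sqrt n}.$$
Let $k=\lfloor ne^{-Q}/2\rfloor$. For large $n$ we have $ne^{-Q}/4\le k\le\min(k_0,n-k_0)$. Define
$$\xi=\mathbf 1_{[1,k]}-k/n,\qquad\xi'=\mathbf 1_{(n-k,n]}-k/n .$$
Averaging $a$ over $[1,k_0]$ and then over $(k,n]$ produces a multiple $\alpha\xi$. Averaging it instead over $(k_0,n]$ and then over $[1,n-k]$ produces a multiple $\alpha'\xi'$. Both $|\alpha|$ and $|\alpha'|$ are at least $1/(4Q\sqrt n)$.

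Each of these averagings can be simulated within $e^{-3Q}$ in operator norm by an $R$-ladder with $O(Qn^3/R)$ rungs. For an interval of at most $R+1$ positions, use (AH). For a longer interval, use Proposition 4.1 with $M=1$. We obtain ladder kernels $Y$ and $Y'$ with
$$\|aY-\alpha\xi\|\le2e^{-3Q},\qquad\|aY'-\alpha'\xi'\|\le2e^{-3Q}.$$

Next take the $k(n-k)$ adjacent transpositions that move the first $k$ cards past all the others. Perform each with probability $\theta$, and call the resulting kernel $Z_\theta$. Then $\langle\xi Z_\theta,\xi'\rangle$ is the expected number of the first $k$ cards that end in the last $k$ positions, minus $k^2/n$.

At $\theta=0$ this equals $-k^2/n$. At $\theta=R/(R+1)$, each of the $k$ cards follows its intended path with probability $\theta^{n-k}\ge e^{-Q}\ge2k/n$. The value there is thus at least $k^2/n$.

The quantity $\langle aYZ_\theta,aY'\rangle$ differs from $\alpha\alpha'\langle\xi Z_\theta,\xi'\rangle$ by at most $4e^{-3Q}$. For large $n$,
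$$|\alpha\alpha'|\,\frac{k^2}n\ge\frac{e^{-2Q}}{256\,Q^2}>4e^{-3Q}.$$
So $\langle aYZ_\theta,aY'\rangle$ changes sign, and it vanishes at some $\theta\in(0,R/(R+1))$. Take $X=YZ_\theta Y'^{\top}$. This is the kernel of an $R$-ladder, because transposing a kernel reverses the order of the rungs. ∎

*Proof of Theorem 6.1.* Let $T$ be the period kernel of Section 4. Let $B$ be the kernel that averages over each cell. By (AH), $B$ is the kernel of an $R$-ladder with at most $nR$ rungs.

Put $A=T^pB$, and work on the vectors with sum zero. The product $s_1s_2$ is submultiplicative, being the norm of the second exterior power. So Proposition 4.1 gives
$$s_1(A)s_2(A)\le\exp\{-(1-o(1))32MRp/n^2\}.$$
We can therefore choose
$$p=(1+o(1))\,\frac{n^2\log n}{64MR}$$
so that $3s_1(A)s_2(A)\le n^{-1/2}$.

Write $A=s_1(A)\,b^{\top}a+A'$, where $a$ and $b$ are unit singular vectors and $\|A'\|=s_2(A)$. The vector $a$ can be taken constant on cells, because every row of $A$ is. Let $X$ be given by Lemma 6.2. The leading term of $K=AXA^{\top}$ then vanishes, and
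$$\|K-\Pi\|\le2s_1(A)s_2(A)+s_2(A)^2\le n^{-1/2}.$$
The number of rungs in this ladder is at most
$$2p\Big(\frac{2M}3+1\Big)n+2nR+O\Big(\frac{Qn^3}R\Big)=\Big(\frac1{48}+\frac1{32M}+o(1)\Big)\frac{n^3\log n}R .$$
Apply Proposition 5.3 and let $M\to\infty$. ∎

**Remark 6.3.** (a) With unrestricted odds, the logarithm in (5.2) disappears: the least weight of an exact shuffle is precisely $(n^3-n)/6$. The ladder in (AH) has this weight. The converse follows from a Cauchy–Schwarz argument of the kind used for the overhang problem in [6].

Apply an exact shuffle to $f_k=(n+1)/2-k$, and let $\gamma$ be the left entry minus the right entry just before a rung. The rung lowers the inner product with $f$ by $\theta\gamma$, and it lowers the squared norm by $2\theta(1-\theta)\gamma^2$. Both quantities fall from $\|f\|^2$ to $0$. Hence
$$\|f\|^4=\Big(\sum\theta\gamma\Big)^2\le W\sum\theta(1-\theta)\gamma^2=\frac W2\|f\|^2,$$
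so that $W\ge2\|f\|^2=(n^3-n)/6$.

(b) We have not optimized the constant $120$. We do not know whether $R^*(n)\sim n/\log n$, and we have not determined the asymptotics of $N_n(R)$ in the range of Theorem 6.1.

## References

[1] Angel, O. and Holroyd, A. E. (2018). Perfect shuffling by lazy swaps. arXiv:1802.05200.

[2] Fiedler, M. (1990). Absolute algebraic connectivity of trees. *Linear Multilinear Algebra* **26** 85–106.

[3] Fill, J. A. and Kahn, J. (2013). Comparison inequalities and fastest-mixing Markov chains. *Ann. Appl. Probab.* **23** 1778–1816.

[4] Lacoin, H. (2016). Mixing time and cutoff for the adjacent transposition shuffle and the simple exclusion. *Ann. Probab.* **44** 1426–1487.

[5] Lange, L. H. and Miller, J. W. (1992). A random ladder game: Permutations, eigenvalues, and convergence of Markov chains. *College Math. J.* **23** 373–385.

[6] Paterson, M., Peres, Y., Thorup, M., Winkler, P. and Zwick, U. (2009). Maximum overhang. *Amer. Math. Monthly* **116** 763–787.

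[7] Platnick, J. and Anand, E. (2026). How many coin flips does it take to shuffle a deck? arXiv:2612.25892.

[8] Sun, J., Boyd, S., Xiao, L. and Diaconis, P. (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Rev.* **48** 681–699.

[9] Wilson, D. B. (2004). Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.* **14** 274–325.

[10] Young, D. (1954). Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* **76** 92–111.
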